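# A short proof of the variance inequalities for kernel estimation of P(X > Y) in ranked set sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the kernel estimator of $P(X>Y)$ based on two independent balanced ranked set samples, with non-random bandwidths and doubly stochastic ranking errors. Mahdizadeh and Zamanzade (2016) computed its variance, and stated that it is at most the variance under simple random sampling and is smallest under perfect ranking. We derive both inequalities from a single one-line estimate, applied to each sample in turn. The variance formulas are not needed for this, and receive a short separate proof. The arguments apply to every bounded measurable kernel.

*MSC:* 62G30, 62N05.

*Keywords:* Doubly stochastic matrix, Judgment ranking, Stress-strength model.

## 1. Introduction

Ranked set sampling (RSS), due to McIntyre (1952), replaces simple random sampling (SRS) when units are cheap to compare but costly to measure. One draws $m$ independent sets of $m$ units, orders each set by judgment, and measures only the unit placed $i$th in the $i$th set. The measurements are independent, and their distributions average to that of the population. As a result, the RSS mean has no larger variance than the SRS mean (Takahasi and Wakimoto, 1968; Dell and Clutter, 1972).

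In the stress-strength model the target is $\theta=P(X>Y)$, which involves two populations. Sengupta and Mukhuti (2008) obtained variance comparisons for the empirical estimator of $\theta$ under RSS, allowing ranking errors. Mahdizadeh and Zamanzade (2017) treated multistage designs. Asymptotic comparisons were given by Presnell and Bohn (1999) for U-statistics, and by Yin et al. (2016) for the kernel estimator.

Our subject is the main result of Mahdizadeh and Zamanzade (2016), hereafter MZ, namely their Propositions 1–3.¹ These give exact variances for the kernel estimator, together with the inequalities

$$
\operatorname{Var}(\text{perfect RSS})\le \operatorname{Var}(\text{imperfect RSS})\le \operatorname{Var}(\text{SRS}).
$$

MZ first find the variances by expanding fourfold sums. For the right-hand inequality, they rearrange the difference into three sums of squares. For the left-hand one, they use a separate argument involving three matrix norms and an auxiliary lemma.

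We show that the two inequalities are instances of one statement. Ranking errors mix the distributions of the observations by a doubly stochastic matrix, and passing to SRS mixes them again. When one sample is held fixed, the estimator is a sum of independent terms, so only the effect of mixing on such a sum has to be understood.

That one-sample fact is not new. It is the usual reason why stratification reduces variance (compare Goldstein et al., 2011, Theorem 4.1), and Lemma 1 of MZ is the same computation for one particular function. Replacing independent inputs one at a time is also a standard device. Our contribution is to apply the one-sample fact conditionally to the whole estimator, which makes the rest of the comparison argument unnecessary. We know of no earlier proof along these lines. However, we have not examined the proofs in the other two-sample papers cited above, so our detailed comparison is with MZ.

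The estimator and the ranking model are described in Section 2, and the results are stated in Section 3. Section 4 concludes. The appendix contains the proofs, which rely on none of the cited results.

¹ *The issue SORT 40(2) consists of seven unrelated articles and has no single main theorem. We treat the one article with a section of "Main results", and prove all three propositions of that section.*

## 2. The estimator

Let $X$ and $Y$ be independent, with distribution functions $F$ and $G$. By a *sample* we mean a finite sequence of independent random variables, not necessarily identically distributed. Different samples are taken to be independent of each other and of $(X,Y)$.

Fix a bounded measurable function $h$. For samples $\mathbf U=(U_1,\dots,U_m)$ and $\mathbf V=(V_1,\dots,V_n)$, put

$$
T(\mathbf U,\mathbf V)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n h(U_i,V_j). \tag{1}
$$

The estimator of MZ corresponds to $h(x,y)=\Phi((x-y)/t)$. Here $\Phi$ is the standard normal distribution function, and $t>0$ is the square root of the sum of the two squared bandwidths. As in the theoretical part of MZ, $t$ is a constant. The choice $h(x,y)=I(x>y)$ gives the empirical estimator.

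Write $F_{(r)}$ for the distribution function of the $r$th order statistic of $m$ independent draws from $F$. Define $G_{(s)}$ likewise from $n$ draws from $G$. In the ranking model $M$ of Bohn and Wolfe (1994), adopted by MZ, the measured values $X_{[i]}$ and $Y_{[j]}$ are independent, with distribution functions

$$
F_{[i]}=\sum_{r=1}^m p_{ir}F_{(r)},\qquad G_{[j]}=\sum_{s=1}^n q_{js}G_{(s)}. \tag{2}
$$

The matrices $\mathbf P=[p_{ir}]$ and $\mathbf Q=[q_{js}]$ are doubly stochastic: their entries are nonnegative, and every row and column sums to one.

Let $\hat\theta_{\rm RSS}$ be (1) evaluated at these two samples, and let $\hat\theta_{\rm perf}$ be the case of perfect ranking, in which $\mathbf P$ and $\mathbf Q$ are identity matrices. Let $\hat\theta_{\rm SRS}$ be (1) evaluated at simple random samples of sizes $m$ and $n$ from $F$ and $G$.

Sorting $m$ draws does not change how many of them are at most $x$. Taking expectations gives $\sum_r F_{(r)}(x)=mF(x)$, and similarly for $G$. Since the columns of $\mathbf P$ and $\mathbf Q$ sum to one, we obtain the familiar identities

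$$
\frac1m\sum_{i=1}^m F_{[i]}=F,\qquad \frac1n\sum_{j=1}^n G_{[j]}=G. \tag{3}
$$

In particular, all three estimators have mean $\mu=Eh(X,Y)$.

## 3. Main results

Propositions 1–3 are numbered as in MZ. To state the first, set

$$
u(x)=Eh(x,Y),\quad u_j(x)=Eh(x,Y_{[j]}),\quad v(y)=Eh(X,y),\quad v_i(y)=Eh(X_{[i]},y).
$$

**Proposition 1** *We have*

$$
\begin{aligned}
m^2n^2\operatorname{Var}(\hat\theta_{\rm SRS})={}&mn(n-1)Eu^2(X)+nm(m-1)Ev^2(Y)\\
&+mnEh^2(X,Y)+mn(1-m-n)\mu^2
\end{aligned}\tag{4}
$$

*and, in model M,*

$$
\begin{aligned}
m^2n^2\operatorname{Var}(\hat\theta_{\rm RSS})={}&mE\Big(n^2u^2(X)-\sum_{j=1}^n u_j^2(X)\Big)\\
&+E\Big(m^2\Big[\sum_{j=1}^n v(Y_{[j]})\Big]^2-\sum_{i=1}^m\Big[\sum_{j=1}^n v_i(Y_{[j]})\Big]^2\Big)\\
&+mnEh^2(X,Y)-m^2n^2\mu^2.
\end{aligned}\tag{5}
$$

In our copy of MZ, their formula (9) has $X$ in place of $X_{[i]}$ in the sum over $i$. This is a misprint, and their derivation in (21) agrees with (5).

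**Proposition 2** *In model M,* $\operatorname{Var}(\hat\theta_{\rm RSS})\le\operatorname{Var}(\hat\theta_{\rm SRS})$. *The two variances coincide if $F_{[i]}=F$ and $G_{[j]}=G$ for all $i,j$, and in particular if all $p_{ir}=1/m$ and all $q_{js}=1/n$.*

**Proposition 3** *In model M,* $\operatorname{Var}(\hat\theta_{\rm perf})\le\operatorname{Var}(\hat\theta_{\rm RSS})$. *The two variances coincide if $\mathbf P$ and $\mathbf Q$ are permutation matrices.*

Since the means agree, the mean squared errors are ordered in the same way.

Both propositions are special cases of the next one. For samples of the same size, call $\mathbf U'$ a *mixture* of $\mathbf U$ if, for some doubly stochastic matrix $[d_{ir}]$,

$$
P(U'_i\le x)=\sum_r d_{ir}P(U_r\le x)\qquad\text{for all } i \text{ and } x.
$$

**Proposition 4** *If $\mathbf U'$ is a mixture of $\mathbf U$ and $\mathbf V'$ is a mixture of $\mathbf V$, then* $\operatorname{Var}T(\mathbf U,\mathbf V)\le\operatorname{Var}T(\mathbf U',\mathbf V')$.

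We end the section with three remarks. First, the proofs of Propositions 1 and 2 use only independence and (3). They therefore apply to any ranking mechanism with these two properties.

Second, designs with several cycles are covered. With $k$ cycles, list the $mk$ observations on $X$ as one sample. Then (2) holds with a block diagonal matrix made of $k$ copies of $\mathbf P$, and the $mk$ distribution functions still average to $F$. The same applies to $Y$, and the proofs go through with the total sample sizes in place of $m$ and $n$.

Third, our proof of Proposition 3 avoids a faulty step in the original. Equation (34) of MZ asserts that $\sum_iE\ell_{(i)}^2=mE\ell^2$, where $\ell_{(i)}=\sum_jv_i(Y_{[j]})$ and $\ell=\sum_jv(Y_{[j]})$ are computed under perfect ranking. By (3), $\ell$ is the average of the $\ell_{(i)}$, so

$$
\sum_i\ell_{(i)}^2-m\ell^2=\sum_i(\ell_{(i)}-\ell)^2.
$$

In the setting of MZ one has $\ell_{(1)}<\dots<\ell_{(m)}$, so this difference is positive whenever $m\ge2$.

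## 4. Conclusion

Perfect RSS, imperfect RSS under model $M$, and SRS form a chain in which each sample is a mixture of the preceding one. Mixing preserves the mean of (1) and cannot lower its variance, which accounts for both comparisons of MZ. The function $h$ must be fixed in advance, so bandwidths selected from the same data are outside the scope of these results, as they are for the propositions of MZ.

## Appendix

*Proof of Proposition 1.* Let $a$ be bounded and measurable. Writing a second moment as variance plus squared mean, and using independence and (3), we get

$$
E\Big[\sum_i a(X_{[i]})\Big]^2=mEa^2(X)+m^2[Ea(X)]^2-\sum_i[Ea(X_{[i]})]^2. \tag{6}
$$

Condition on the $Y_{[j]}$, take $a(x)=\sum_jh(x,Y_{[j]})$, and average. This gives

$$
m^2n^2E\hat\theta_{\rm RSS}^2=mE\Big[\sum_jh(X,Y_{[j]})\Big]^2+E\Big(m^2\Big[\sum_jv(Y_{[j]})\Big]^2-\sum_i\Big[\sum_jv_i(Y_{[j]})\Big]^2\Big).
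$$

The version of (6) for the second sample, applied conditionally on $X$, gives

$$
E\Big[\sum_jh(X,Y_{[j]})\Big]^2=nEh^2(X,Y)+E\Big(n^2u^2(X)-\sum_ju_j^2(X)\Big).
$$

Substituting and subtracting $m^2n^2\mu^2$ yields (5).

SRS is the case in which all $F_{[i]}=F$ and all $G_{[j]}=G$. Then $u_j=u$, $v_i=v$ and $E[\sum_jv(Y_{[j]})]^2=nEv^2(Y)+n(n-1)\mu^2$, so (5) becomes (4). ∎

The remaining proofs do not use Proposition 1. They rest on the following one-sample fact.

**Lemma 1** *Let $\mathbf U'$ be a mixture of $\mathbf U$, and let $a$ be bounded and measurable. Then $S=\sum_ra(U_r)$ and $S'=\sum_ia(U'_i)$ satisfy $E(S)=E(S')$ and $E(S^2)\le E(S'^{\,2})$.*

*Proof of Lemma 1.* Put $c_i=Ea(U_i')=\sum_rd_{ir}Ea(U_r)$. Since $\sum_id_{ir}=1$, summing over $i$ gives $E(S')=E(S)$. A mean squared deviation from any constant is at least the variance, so by independence

$$
\operatorname{Var}(S')=\sum_{i,r}d_{ir}E[a(U_r)-c_i]^2\ \ge\ \sum_{i,r}d_{ir}\operatorname{Var}a(U_r)=\operatorname{Var}(S).
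$$

Adding the common squared mean finishes the proof. ∎

*Proof of Proposition 4.* With either argument fixed, $T$ is a sum of the form in Lemma 1. Apply the lemma conditionally on $\mathbf V$, with $a(x)=\sum_jh(x,V_j)/(mn)$. Then apply it conditionally on $\mathbf U'$, with $a(y)=\sum_ih(U'_i,y)/(mn)$. After averaging, we have

$$
ET^2(\mathbf U,\mathbf V)\le ET^2(\mathbf U',\mathbf V)\le ET^2(\mathbf U',\mathbf V'),
$$

and the three statistics have the same mean. Subtracting its square gives the result. ∎

*Proof of Propositions 2 and 3.* By (2), each judgment-ranked sample is a mixture of the perfectly ranked one. By (3), each simple random sample is a mixture of the judgment-ranked one, through the matrix with all entries $1/m$ or $1/n$. Proposition 4 therefore gives

$$
\operatorname{Var}(\hat\theta_{\rm perf})\le\operatorname{Var}(\hat\theta_{\rm RSS})\le\operatorname{Var}(\hat\theta_{\rm SRS}).
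$$

If all $F_{[i]}=F$ and all $G_{[j]}=G$, then $\hat\theta_{\rm RSS}$ is distributed as $\hat\theta_{\rm SRS}$. This happens when $\mathbf P$ and $\mathbf Q$ have constant entries, because the $F_{(r)}$ average to $F$ and the $G_{(s)}$ to $G$. If $\mathbf P$ and $\mathbf Q$ are permutation matrices, they only reorder the terms of (1), so $\hat\theta_{\rm RSS}$ is distributed as $\hat\theta_{\rm perf}$. ∎
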